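# Prescribing Sharpness along the GD Trajectory: The Limits of the Output Layer Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang and Li (2022) explain progressive sharpening through the growth of the output layer norm. They prove this link for two-layer linear networks and ask for an extension to nonlinear activations. We show that the link fails for nonlinear networks, even with their loss and initialization. For every non-affine activation in a broad smooth class, a single input makes the sharpness decrease while the norm increases, at arbitrarily large width. Our main result is that for ReLU, tanh and other common activations, *any* positive continuous curve that ends below 2/(step size) is, to arbitrary accuracy, the sharpness curve of gradient descent on some dataset. The approximation holds along the entire trajectory, and the loss converges to zero. Moreover, the loss curve and the norm curve can be fixed first. The sharpness can then be prescribed freely below one elementary upper bound.

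## 1 Introduction

When a neural network is trained by gradient descent (GD) with step size $\eta$, its sharpness usually rises until it reaches $2/\eta$. Cohen et al. [5] named the rise *progressive sharpening* and the subsequent regime the *Edge of Stability* (EOS).

Li, Wang and Li [12] proposed an explanation in two steps. First, the output layer norm $\|A\|$ grows when the eigenvectors of the Gram matrix move slowly. Second, the sharpness moves in the same direction as $\|A\|$ (their Assumption 3.1). They support the second step with experiments on ReLU, tanh and ELU networks, and they record some exceptions. They prove progressive sharpening for wide two-layer linear networks and leave nonlinear activations open.

We ask how much of the second step can be true for general data. One inequality holds for every 1-Lipschitz activation: $\|A\|^2$ bounds the hidden layer's contribution to the sharpness from above. For the linear activation this is an equality. We show that for the usual nonlinear activations, the sharpness can follow an arbitrary path below this bound.

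### 1.1 Our Contributions

(Section 3) We exhibit a fixed dataset of rank one on which, at every sufficiently large width, $\|A\|$ increases and the sharpness decreases. Within a class of smooth activations, this happens exactly for those that are not affine (Theorem 1).

(Section 4) We fix a decreasing loss curve and an increasing norm curve from an explicit family. We then construct datasets that reproduce both, while the ratio of the sharpness to its upper bound follows an arbitrary curve in $(0,1]$ with a given starting value (Theorem 2). In these examples the top eigenvalue is an outlier, its eigenvector is almost constant, and the output layer contributes almost nothing to the Gram matrix. These are the structural features on which [12] relies. For ReLU the labels are $\pm1$.

### 1.2 Related work

**Progressive sharpening.** The self-stabilization theory of Damian et al. [6] takes progressive sharpening as a hypothesis. Proofs are available for quadratic regression models [1], for linear networks [12, 13, 14, 19] and for a minimal ReLU classifier [15]. In the width-one linear models of Liu et al. [13] and Yoo et al. [19], the sharpness has both upper and lower bounds in terms of the output weight.

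**Decreasing sharpness.** An early drop in sharpness is well documented [5]. In the experiments of Kalra et al. [10], it accompanies a drop in the weight norms. The closest theorem to ours is that of Rosenfeld and Risteski [17], who prove one decrease followed by one increase in a linear model with outliers. We borrow their idea that a few large inputs can govern the sharpness. We know of no earlier result that prescribes the whole curve, or that does so with the loss and norm curves held fixed.

**Prescribed curves.** The form of our main theorem is modelled on the result of Greenbaum et al. [8] that GMRES can have any nonincreasing convergence curve. Chen et al. [4] design generalization curves of linear regression through the data. Welper [18] obtains universality of GD by enlarging the network, whereas our architecture is standard.

**Techniques.** Theorem 1 computes a finite-width correction to the neural tangent kernel, of the kind developed in [7, 9]. Theorem 2 uses the known fact that ReLU neurons with small initial weights separate according to their output signs [3, 16]. All proofs are given in full in the appendices.

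## 2 Preliminaries

**Notations:** We train both layers of
$$f(x)=\frac1{\sqrt m}\sum_{q=1}^m a_q\,\sigma(w_q^\top x),\qquad x\in\mathbb R^d,$$
and write $A=(a_1,\dots,a_m)$. The data matrix is $X\in\mathbb R^{d\times n}$. The labels, predictions and residuals are $Y$, $F$ and $D=F-Y$. GD is run on $\mathcal L=\|D\|^2/n$. For ReLU, $\sigma'(0)$ is any fixed number in $[0,1]$. Angle brackets $\langle\cdot\rangle$ denote an average over the $m$ neurons, and $\Delta$ denotes the change in one step.

**Initialization:** We use the symmetric initialization of [12]. It has $a_{q+m/2}=-a_q\in\{\pm1\}$ and $w_{q+m/2}=w_q$, so $F(0)=0$. The vectors $w_1,\dots,w_{m/2}$ are uniformly random subject to $\sum_{q\le m/2}w_qw_q^\top=\frac m{2d}I$. All results also hold when they are i.i.d. $N(0,I/d)$.

**Sharpness:** As in [12], the sharpness $\Lambda$ is the top eigenvalue of the Gram matrix
$$M=\frac2n\frac{\partial F}{\partial\theta}\frac{\partial F}{\partial\theta}^{\!\top}=M_A+M_W,$$
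where the two terms come from the two layers. If $|\sigma'|\le1$, then for every unit vector $v\in\mathbb R^n$,
$$v^\top M_Wv=\frac2{nm}\sum_qa_q^2\Big\|\sum_iv_i\sigma'(w_q^\top x_i)x_i\Big\|^2\le\frac{2\|X\|_2^2}{nm}\|A\|^2=:\Lambda_{\rm lin}.\tag{1}$$
Thus $\Lambda\le\Lambda_{\rm lin}+\|M_A\|$. For $\sigma(z)=z$ we have $\|M_W\|=\Lambda_{\rm lin}$.

## 3 Reversing Progressive Sharpening at Any Width

We first show that extra width cannot carry the progressive sharpening theorem of [12] over to nonlinear activations.

**Assumption 3.1.** The activation $\sigma$ is nonconstant and $C^4$, its first four derivatives are bounded, and $z\sigma''(z)$ is bounded.

This covers tanh, the logistic sigmoid, softplus, GELU, SiLU and the linear activation.

**Theorem 1.** *Let $\sigma$ satisfy Assumption 3.1. Fix $d$, and let the data be $n$ copies of $(x,1)$, where $\|x\|$ exceeds a constant depending on $\sigma$ and $d$. Let $\Lambda_0$ be the infinite-width limit of $\Lambda(0)$. Fix $0<\eta<1/\Lambda_0$ and any horizon $t_0$. With probability tending to one as $m\to\infty$, the following hold for all $0\le t<t_0$:*

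- *$\|A(t+1)\|>\|A(t)\|$, and $\mathcal L(t)=(1-\eta\Lambda_0)^{2t}+o(1)$.*
- *If $\sigma$ is affine, then $\Lambda(t+1)>\Lambda(t)$.*
- *If $\sigma$ is not affine, then $\Lambda(t+1)<\Lambda(t)$.*

Since $t_0$ is arbitrary, the sharpness and the norm move in opposite directions until the loss is as small as we like. The data satisfy Assumptions 4.1 and 4.2 of [12], and the width and step size are in the range considered there. Theorem 1 of [12] also has a sample-size condition that these data need not meet, but the affine case shows that a linear network sharpens on them anyway.

The proof is in Appendix A. The changes in sharpness here are of order $1/m$. The next section produces changes of any size and shape.

## 4 Arbitrary Sharpness Curves for 2-Layer Nonlinear NN

### 4.1 Setting and basic notations

**Activations:** We call $\sigma$ a *rectifier* if it is ReLU, or if it is $C^1$ with $\sigma'(z)\to1$ as $z\to\infty$ and $\sigma'(z)\to0$ as $z\to-\infty$. Examples are ELU, softplus, GELU and SiLU. Set $p_0=1/2$ for rectifiers and $p_0=1$ for tanh.

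**Reference curves:** For $b,\nu>0$, let $(\alpha,\psi_0)$ solve
$$\dot\psi_0=\nu\alpha r,\qquad\dot\alpha=\nu b^2\psi_0r,\qquad r=1-\alpha\psi_0,\qquad \alpha(0)=1,\quad\psi_0(0)=0.\tag{2}$$
Then $\alpha^2=1+b^2\psi_0^2$ and $\dot r=-\nu(\alpha^2+b^2\psi_0^2)r$. So $r$ decreases from $1$ to $0$, and $\alpha^2$ increases from $1$ to $(1+\sqrt{1+4b^2})/2$. The parameter $b$ sets the total growth and $\nu$ sets the speed.

A function is *continuous on $[0,\infty]$* if it is continuous and has a finite limit at infinity.

### 4.2 Main Theorem and The Proof Sketch

**Theorem 2.** *Let $\sigma$ be a rectifier or tanh, and fix $b,\nu,g,\epsilon>0$. Let $p:[0,\infty]\to(0,1]$ be any continuous function with*
$$p(0)=p_0,\qquad g\,\alpha(\infty)^2p(\infty)<2.$$
*Take any sufficiently large integer $T$, then any sufficiently large $d$, and any even $m$ with $2d\le m\le\exp(d^{1/8})$. There are a dataset and a step size $\eta$, both independent of the initialization, such that the following hold with probability at least $1-\epsilon$. We write $\tau=t/T$.*

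1. *(Sharpness) For all $t\ge0$,*
$$|\eta\Lambda(t)-g\alpha(\tau)^2p(\tau)|\le\epsilon,\qquad|\eta\Lambda_{\rm lin}(t)-g\alpha(\tau)^2|\le\epsilon .$$
2. *(Norm and loss) For all $t\ge0$,*
$$\big|\|A(t)\|^2/m-\alpha(\tau)^2\big|\le\epsilon,\qquad|\mathcal L(t)/\mathcal L(0)-r(\tau)^2|\le\epsilon .$$
3. *(Monotonicity and convergence) On $1\le t\le T/\epsilon$, the norm $\|A(t)\|$ is strictly increasing and the loss is strictly decreasing. As $t\to\infty$, the loss tends to zero geometrically.*
4. *(Spectrum) For all $t\ge0$, both $\|M_A(t)\|$ and the second eigenvalue of $M(t)$ are at most $\epsilon/\eta$. Up to sign, the top eigenvector stays within $\epsilon$ of a fixed unit vector.*

*For ReLU, all labels are $\pm1$, and part 1 also holds for the top eigenvalue of the Hessian wherever the Hessian exists. For the other activations the labels are real.*

The curves in part 2 do not depend on $p$. By (1), the restriction $p\le1$ is necessary whenever $|\sigma'|\le1$ and $M_A$ is negligible. For example, the choice $p=p_0\alpha^{-4}$ makes the sharpness *inversely* proportional to $\|A\|^2$, up to $\epsilon$, while $\|A\|$ grows by any desired factor.

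**Corollary 4.1 (Any sharpness curve).** *Let $\gamma:[0,\infty]\to(0,\infty)$ be continuous with $\gamma(\infty)<2$, and let $\epsilon>0$. For every rectifier and for tanh, there are runs as in Theorem 2 with $\sup_{t\ge0}|\eta\Lambda(t)-\gamma(t/T)|\le\epsilon$.*

*Proof.* After changing $\gamma$ by at most $\epsilon/2$ near zero, we may assume that it is constant on some $[0,\tau_0]$. Put $g=\gamma(0)/p_0$. Choose $b$, and then $\nu$, so large that $g\alpha(\tau_0)^2\ge\max\gamma$. Apply Theorem 2 to $p=\gamma/(g\alpha^2)$ with accuracy $\epsilon/2$. ∎

A condition at infinity is to be expected. For smooth losses, under nondegeneracy assumptions, GD almost never converges to a point of sharpness above $2/\eta$ [2].

**Proof sketch for ReLU.** The dataset has three parts.

- The *bulk* contains almost all the points. It produces the loss and norm curves (2).
- A single large input, the *probe*, produces the top eigenvalue. This eigenvalue is $\Lambda_{\rm lin}$ times the fraction of neurons that are active on the probe.
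- Several small *steering groups* are learned at different speeds. Each is tilted slightly toward or away from the probe.

As group $j$ is learned, it shifts the preactivations on the probe by $c_j\psi_j(\tau)$. Here $c_j$ is its tilt and $\psi_j$ measures its progress. The shift is the same for both output signs, so it leaves the prediction on the probe unchanged to leading order, and GD does not undo it. The active fraction is therefore $\Phi(\sum_jc_j\psi_j)$, where $\Phi$ is the Gaussian distribution function. We show that the $\psi_j$ span a dense space of curves, so the tilts can be chosen to match $p$. Appendix B gives the full proof.

## 5 Discussions and Open Problems

Our examples do not contradict the experiments of [12]. They show that a proof of progressive sharpening for nonlinear networks must use more about the data than a spectral gap, a stable top eigenvector and a growing output layer.

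The datasets of Theorem 2 are artificial. They depend on $m$ and $d$, and they are scaled so that both layers move. They lie outside the label and width assumptions of [12], which is why we include Theorem 1. We also give no explicit bound on $d$.

A prescribed curve may pass above $2/\eta$ because $d$ is chosen after $T$. The unstable residual is then too small to grow appreciably before the curve returns, as in the delayed catapult of wide networks [11]. The theorem says nothing about self-stabilization. For curves below $2/\eta$, no instability is involved.

Two questions remain. Does Theorem 2 hold for smooth activations with labels $\pm1$? Which natural data distributions keep $\Lambda/\Lambda_{\rm lin}$ bounded below throughout training?

## A Proof for Section 3

Put $\chi=\|x\|^2$ and $k=(\sigma')^2$. Describe a neuron by $\xi=(a,z)$, where $z=w^\top x$. Let $f_t$ be the prediction at time $t$, and put $u_t=2\eta(1-f_t)$ and $U_t=\sum_{s<t}u_s$. Then
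$$\xi(t+1)=\xi(t)+\frac{u_t}{\sqrt m}V(\xi(t)),\qquad V=(\sigma(z),\ \chi a\sigma'(z)),$$
$$\Lambda=2\langle\Psi\rangle,\qquad\Psi=\sigma(z)^2+\chi a^2k(z).$$
Under the constrained initialization, $(z_q(0))_{q\le m/2}$ is a Gaussian vector multiplied by a factor that tends to one. So under either initialization, averages of continuous functions of polynomial growth converge in probability to their expectations. In the limit, $a$ is a uniform sign and $z\sim N(0,\chi/d)$ is independent of it.

**Expansion in the width.** Suppose that $u_0,\dots,u_{t-1}$ are bounded as $m\to\infty$. Taylor's formula gives
$$\xi(t)=\xi(0)+\frac{U_t}{\sqrt m}V+\frac1m\Big(\sum_{s<t}u_sU_s\Big)(V\cdot\nabla)V+O(m^{-3/2}).\tag{3}$$
The fields are evaluated at $\xi(0)$. By Assumption 3.1, the constant in the remainder is at most polynomial in $|z(0)|$.

Since $V\cdot\nabla(a\sigma)=\Psi$ and $f_0=0$, we get $f_t=U_t\Lambda(0)/2+O(m^{-1/2})$. By induction, (3) holds for all $t\le t_0$, and
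$$1-f_t\to(1-\eta\Lambda_0)^t.$$
So $u_t$ has a positive limit, and $U_t$ and $f_t$ have nonnegative limits. Hence $\Delta\|A\|^2=2u_tf_t+u_t^2\langle\sigma(z)^2\rangle$ has a positive limit. This proves the first claim.

Now substitute (3) into $\Psi$. The term of order $m^{-1/2}$ is a multiple of $V\cdot\nabla\Psi$. It is odd in $a$, so it cancels exactly between neurons $q$ and $q+m/2$. Therefore
$$m\big(\Lambda(t+1)-\Lambda(t)\big)=u_t^2P+2u_tU_t(P+Q)+o(1),\tag{4}$$
where
$$P=\mathbb E\,[V^\top\nabla^2\Psi\,V]=\mathbb E\big[2\chi\sigma^2k+4\chi^2\sigma\sigma'k'+\chi^2k(\sigma^2)''+\chi^3kk''\big],$$
$$Q=\mathbb E\,[\nabla\Psi\cdot(V\cdot\nabla)V]=\mathbb E\big[2\chi^2k^2+\tfrac\chi2(2\sigma\sigma'+\chi k')^2\big].$$

**The signs.** If $\sigma$ is affine, then $k$ is a positive constant and $(\sigma^2)''=2k$. So $P,Q>0$, and (4) has a positive limit.

Otherwise $k$ is nonconstant, because $\sigma'$ is continuous and nonconstant. Then $J:=\mathbb E\,k'(z)^2\ge c\chi^{-1/2}$ for large $\chi$, with $c>0$. We have $\mathbb E\sigma^2=O(\chi)$, and the functions $\sigma\sigma''$ and $zkk'$ are bounded. Gaussian integration by parts gives
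$$\mathbb E[kk'']=-J+\frac d\chi\,\mathbb E[zkk']=-J+O(1/\chi).$$
Thus
$$P=-\chi^3J+O(\chi^2),\qquad P+Q=-\tfrac12\chi^3J+O(\chi^2).$$
Both are negative for large $\chi$, so (4) has a negative limit. ∎

## B Proof for Section 4

We choose the tilts first, then $T$, and then let $d\to\infty$. Sections B.1 and B.6 apply to all activations. Sections B.2–B.4 treat rectifiers, and Section B.5 treats tanh.

### B.1 The Steering Curves

Put $\nu_0=\nu$ and $\nu_j=j$ for $j\ge1$. With $\alpha$ from (2), define
$$\dot\psi_j=\nu_j\alpha(1-\alpha\psi_j),\qquad\psi_j(0)=0.$$
Let $\mathcal C$ be the space of continuous functions on $[0,\infty]$ that vanish at $0$, with the supremum norm.

**Lemma B.1.** *The span of $\psi_1,\psi_2,\dots$ is dense in $\mathcal C$.*

*Proof.* Change time to $\vartheta=\int_0^\tau\alpha^2$, and write $k=1/\alpha$ as a function of $\vartheta$. Then $d\psi_j/d\vartheta=j(k-\psi_j)$. Put $\phi_j=1-e^{-j\vartheta}$. Solving the equation and integrating by parts, we find
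$$\psi_j=\phi_j+\mathcal K\phi_j,\qquad(\mathcal K\phi)(\vartheta)=\int_0^\vartheta k'(u)\phi(\vartheta-u)\,du.$$
The operator $\mathcal K$ maps $\mathcal C$ into itself. Since $\alpha$ is increasing, its norm is at most $\int|k'|=1-1/\alpha(\infty)<1$. So $I+\mathcal K$ is invertible. The $\phi_j$ span all polynomials in $e^{-\vartheta}$ that vanish at $\vartheta=0$, and these are dense by the Weierstrass theorem. ∎

Let $S=\Phi$ for rectifiers and $S=\operatorname{sech}^4$ for tanh, so that $S(0)=p_0$. For rectifiers, an arbitrarily small change makes $p<1$ everywhere. In both cases we can then write $p=S\circ\tilde s$ with $\tilde s\in\mathcal C$. By Lemma B.1 there is a finite sum $s=\sum_{j=1}^Kc_j\psi_j$ with
$$g\alpha(\infty)^2\sup|S\circ s-p|\le\epsilon/2,\qquad g\alpha(\infty)^2S(s(\infty))<2.\tag{5}$$
Fix these coefficients and put $c_0=0$.

We also need the Euler scheme with step $1/T$, started from $\alpha_0=1$ and $\psi_{j,0}=0$:
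$$\bar r_{j,t}=1-\alpha_t\psi_{j,t},\qquad\psi_{j,t+1}=\psi_{j,t}+\frac{\nu_j}T\alpha_t\bar r_{j,t},\qquad\alpha_{t+1}=\alpha_t+\frac{\nu b^2}T\psi_{0,t}\bar r_{0,t}.$$
Put $s_t=\sum_jc_j\psi_{j,t}$. A subscript $\infty$ denotes the limit of a discrete sequence.

**Lemma B.2.** *For large $T$ the following hold, with constants $C,c>0$ independent of $T$.*

1. *The sequence $\bar r_{0,t}$ is positive and strictly decreasing. For $t\ge1$ we have $0<\psi_{j,t}\le1$ and $1\le\alpha_t<\alpha_{t+1}\le1+b^2$.*
2. *$|\bar r_{j,t}|+|\alpha_t-\alpha_\infty|+|\psi_{j,t}-1/\alpha_\infty|\le Ce^{-ct/T}$.*
3. *As $T\to\infty$, the differences $\alpha_t-\alpha(t/T)$ and $\psi_{j,t}-\psi_j(t/T)$ tend to zero uniformly in $t$.*

*Proof.* Suppose that $\bar r_0$ is positive up to time $t$. Up to that time, $\alpha\ge1$ and $\psi_0<1$, so $\Delta\alpha\le b^2\Delta\psi_0$. Hence $\alpha_t\le1+b^2$. Moreover,
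$$\bar r_{0,t+1}=\bar r_{0,t}\Big[1-\frac\nu T(\alpha_t^2+b^2\psi_{0,t}^2)-\frac{\nu^2b^2}{T^2}\alpha_t\psi_{0,t}\bar r_{0,t}\Big].$$
For large $T$ the bracket lies in $(0,1-\nu/T]$, which closes the induction. Each $\psi_{j,t+1}$ is a strict convex combination of $\psi_{j,t}$ and $1/\alpha_t$. This proves part 1.

For $j\ge1$,
$$\bar r_{j,t+1}=(1-\nu_j\alpha_t^2/T)\,\bar r_{j,t}-\psi_{j,t+1}(\alpha_{t+1}-\alpha_t).$$
The last term has size at most $\nu b^2e^{-\nu t/T}/T$, so $|\bar r_{j,t}|\le Ce^{-ct/T}$. Summing the increments gives part 2. Euler's method converges on bounded time intervals, and part 2 controls the tails uniformly in $T$. This gives part 3. ∎

### B.2 Detailed Settings for Rectifiers

**Dataset:** Let $e_*,e_0,\dots,e_K$ be orthonormal vectors. Put $y=1$ for ReLU and $y=md$ for the other rectifiers. Set
$$R=\sqrt d,\qquad\beta=\frac{2y}{\sqrt m},\qquad\delta_0=b,\qquad\delta_j=d^{-1/4}\quad(j\ge1).$$
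The probe is the input $yRe_*$ with label $y$. For each $0\le j\le K$ and each sign, we add $N_j$ copies of $x_j^\pm$ with label $\pm y$, where
$$x_j^\pm=\frac\beta{\delta_j}\Big(\pm e_j+\frac{c_j}{\delta_jR}e_*\Big),\qquad N_j=\Big\lceil\frac{\nu_j\delta_j^2mR^2}{2gT}\Big\rceil .$$
The group $j=0$ is the bulk. The step size is $\eta=gn/(2y^2R^2)$. As $d\to\infty$,
$$\ell_j:=\frac{2gN_j}{mR^2\delta_j^2}\to\frac{\nu_j}T,\qquad\frac{2N_0}n\to1,\qquad\frac mn\to0.$$

**Update rule:** Write $\sigma_\beta(h)=\sigma(\beta h)/\beta$, and define $\sigma_y$ likewise. As $d\to\infty$, both functions converge locally uniformly to ReLU. Their derivatives are uniformly bounded and converge to $1_{h>0}$ uniformly away from zero.

Describe a neuron by $a$, $v_j=w^\top e_j/\delta_j$ and $z=R\,w^\top e_*$. Then $w^\top x_j^\pm=\beta h_j^\pm$, where $h_j^\pm=\pm v_j+c_jz/\sqrt d$. Define the scaled residuals
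$$r_j^\pm=1\mp2\langle a\sigma_\beta(h_j^\pm)\rangle,\qquad r_*=m^{-1/2}-\langle a\sigma_y(z)\rangle,$$
and collect them in a vector $\rho$. The entries of $D$ are $\mp yr_j^\pm$ and $-y\sqrt m\,r_*$. In these variables GD is exactly
$$\begin{aligned}
\Delta v_j&=\ell_ja\big[r_j^+\sigma_\beta'(h_j^+)+r_j^-\sigma_\beta'(h_j^-)\big],\\
\Delta z&=\sum_jc_j\ell_ja\big[r_j^+\sigma_\beta'(h_j^+)-r_j^-\sigma_\beta'(h_j^-)\big]+g\,r_*a\,\sigma_y'(z),\\
\Delta a&=\sum_j\delta_j^2\ell_j\big[r_j^+\sigma_\beta(h_j^+)-r_j^-\sigma_\beta(h_j^-)\big]+g\,r_*\sigma_y(z)/d.
\end{aligned}\tag{6}$$

**Initialization:** For each neuron, let $G=(G_*,G_0,\dots,G_K)$ be the coordinates of $\sqrt d\,w(0)$ along $e_*,e_0,\dots,e_K$. These vectors are standard Gaussian, up to a common linear map that tends to the identity in the constrained case. Along any admissible sequence $(d,m)$, the following therefore holds in probability.

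**(I)** *The empirical law of $(a(0),G)$ converges, with second moments, to the law of a uniform sign $\varsigma$ and an independent standard Gaussian vector. For large $d$, every neuron has $|G|\le d^{1/12}$.*

Every sequence has a subsequence along which (I) holds almost surely. So it suffices to prove the conclusions, for large $d$, along any deterministic sequence of initializations satisfying (I). We also write $G$ for the limiting Gaussian vector.

By (6), the step of a neuron has size at most $C(1+|a|+|v|+|z|/\sqrt d)\,|\rho|$. The discrete Gronwall inequality gives the following bound.

**(II)** *If $\sum_{u<t}|\rho(u)|\le L$, then at time $t$ every neuron has $|a|+|v|+|z-z(0)|\le C_L$, and its next step has size at most $C_L|\rho(t)|$. The constant $C_L$ is independent of $d$ and $t$.*

### B.3 Finitely Many Steps

Put $Z_0=G_*$ and, for $t\ge1$,
$$Z_t=G_*+s_t-s_1+\varsigma\sum_jc_j\psi_{j,1}\operatorname{sign}G_j.$$
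The variable $Z_t$ is independent of $\varsigma$ and has density at most $1$. Since $\psi_{j,1}=\nu_j/T$,
$$\pi_t:=\Pr(Z_t>0)=\Phi(s_t)+O(1/T)\quad\text{uniformly in }t.\tag{7}$$

**Lemma B.3.** *Fix $t$ and let $d\to\infty$. The empirical law of $(a,(v_j),z)$ at time $t$ converges to the law of $(\varsigma\alpha_t,(\varsigma\psi_{j,t}),Z_t)$. Moreover, $r_j^\pm(t)\to\bar r_{j,t}$ and $r_*(t)\to0$.*

*Proof.* We use induction on $t$. At $t=0$ the law converges by (I).

Suppose that the law converges at time $t$ and that the earlier residuals converge. By (I) and (II), the variables $a$ and $v$ are uniformly bounded, $\langle z^2\rangle$ is bounded, and $\max|z|/\sqrt d\to0$. We may therefore pass to the limit in the residuals:
$$r_j^\pm\to1\mp2\,\mathbb E[\varsigma\alpha_t(\pm\varsigma\psi_{j,t})_+]=\bar r_{j,t},\qquad r_*\to-\alpha_t\mathbb E[\varsigma(Z_t)_+]=0.$$
It remains to find the limit of the step (6). The limits below hold outside a vanishing fraction of the neurons.

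At $t=0$,
$$\beta h_j^\pm=\frac\beta{\delta_j\sqrt d}\,(\pm G_j+c_j\delta_jG_*).$$
Here $c_j\delta_j\to0$. The prefactor is irrelevant for ReLU and tends to infinity for the other rectifiers. So $\sigma_\beta'(h_j^\pm)\to1_{\pm G_j>0}$, and
$$\Delta a\to0,\qquad\Delta v_j\to\varsigma\psi_{j,1},\qquad\Delta z\to Z_1-Z_0.$$

At $t\ge1$ we have $\psi_{j,t}>0$, so $\sigma_\beta'(h_j^\pm)\to1_{\varsigma=\pm1}$. Then (6) gives
$$\Delta a\to\varsigma(\alpha_{t+1}-\alpha_t),\qquad\Delta v_j\to\varsigma(\psi_{j,t+1}-\psi_{j,t}),$$
$$\Delta z\to\sum_jc_j\frac{\nu_j}T(\varsigma\alpha_t)(\varsigma\bar r_{j,t})=s_{t+1}-s_t.$$
This proves convergence of the law at time $t+1$. ∎

In particular, $\langle a^2\sigma_y'(z)^2\rangle\to\alpha_t^2\pi_t$ for each fixed $t$.

### B.4 The Entire Trajectory

**Lemma B.4.** *Let $T$ be large. As $d\to\infty$, the quantities $\rho$, $\langle a^2\rangle$, $\langle|v|^2\rangle$ and $\langle a^2\sigma_y'(z)^2\rangle$ converge uniformly in $t\ge0$. For large $d$, the sum $\sum_t|\rho(t)|$ is bounded independently of $d$, and $\rho(t)\to0$ geometrically.*

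*Proof.* The limiting residuals are summable by Lemma B.2. Let $L$ be the sum of their norms plus $2$. We choose a small $\iota>0$, then a large time $t_1$, and then a large $d$. Constants may depend on $T$ and $L$, but not on these three choices. By Lemma B.3, we may assume that $\sum_{t<t_1}|\rho(t)|\le L-1$ and that $|\rho(t_1)|$ is as small as we wish.

*The residual recursion.* Each residual is an affine function of an average $\langle a\tilde\sigma(h)\rangle$, where $(\tilde\sigma,h)$ is $(\sigma_\beta,h_j^\pm)$ or $(\sigma_y,z)$. For one neuron,
$$\Delta\big(a\tilde\sigma(h)\big)=\tilde\sigma(h)\,\Delta a+a(t+1)\,\mu\,\Delta h,$$
where $\mu$ is the mean of $\tilde\sigma'$ between $h$ and $h+\Delta h$. Substituting (6) gives an exact identity
$$\rho(t+1)=(I-H(t))\rho(t).$$
While (II) applies, each entry of $H(t)$ is an average of terms bounded by $C(1+|z|)$.

*The limiting matrix.* Let $t\ge t_1$. Suppose that $\sum_{u\le t}|\rho(u)|\le L$, and that at times $t$ and $t+1$ every neuron is within $\iota$ of its state at $t_1$. Call a neuron *regular* if, at time $t_1$,

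- $(a,v)$ is within $\iota$ of $\pm(\alpha_\infty,\alpha_\infty^{-1},\dots,\alpha_\infty^{-1})$, and
- $|z|>2\iota$.

By Lemmas B.2 and B.3, at most a fraction $5\iota$ of the neurons are irregular. They contribute $O(\sqrt\iota)$ to $H(t)$, by Cauchy–Schwarz. For a regular neuron, $h_j^\pm$ and $z$ keep their signs and stay away from zero. All its slopes are therefore within $o(1)$ of the corresponding values $0$ or $1$. It follows that $H(t)=H_\infty+O(\sqrt\iota)$, where
$$(H_\infty\rho)_j^\pm=\frac{\nu_j\alpha_\infty^2}T\,r_j^\pm+\frac{\nu b^2}{T\alpha_\infty^2}\,r_0^\pm\qquad(0\le j\le K),\tag{8}$$
$$(H_\infty\rho)_*=g\alpha_\infty^2\pi_\infty\,r_*+\text{a fixed linear combination of the }r_j^\pm.$$
This matrix is triangular. For large $T$ its diagonal entries lie in $(0,2)$, by (5), (7) and Lemma B.2. So there are a norm and a number $\kappa>0$ with $\|I-H_\infty\|\le1-2\kappa$. For small $\iota$, we get $\|I-H(t)\|\le1-\kappa$.

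*Induction.* Suppose that $\|\rho(u)\|\le(1-\kappa)^{u-t_1}\|\rho(t_1)\|$ for $t_1\le u\le t$. Since $\rho(t_1)$ is small, the sum of the residual norms up to time $t$ is at most $L$. By (II), each neuron moves by at most $C\|\rho(t_1)\|/\kappa\le\iota$ between times $t_1$ and $t+1$. The preceding paragraph then gives the bound at time $t+1$.

Thus $\rho$ decays geometrically, and every neuron stays within $\iota$ of its state at $t_1$ forever. After $t_1$, each quantity in the lemma varies by $O(\iota)+o(1)$. Its limit sequence also varies by $O(\iota)$, since $t_1$ is large. Before $t_1$, Lemma B.3 applies. As $\iota$ is arbitrary, the convergence is uniform. ∎

Let $\mathbf u\in\mathbb R^n$ be the indicator vector of the probe. Direct differentiation gives
$$\eta\,\mathbf u^\top M\mathbf u=g\langle a^2\sigma_y'(z)^2\rangle+g\langle\sigma_y(z)^2\rangle/d,$$
$$\eta(\operatorname{tr}M-\mathbf u^\top M\mathbf u)=2\sum_{j,\pm}\ell_j\Big\langle\delta_j^2\sigma_\beta(h_j^\pm)^2+\big(1+c_j^2/\sqrt d\big)a^2\sigma_\beta'(h_j^\pm)^2\Big\rangle .$$
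The terms without a derivative of $\sigma$ make up $\eta\operatorname{tr}M_A$. By (7) and Lemmas B.2 and B.4, for large $d$ and all $t$,
$$|\eta\,\mathbf u^\top M\mathbf u-g\alpha_t^2S(s_t)|+\eta(\operatorname{tr}M-\mathbf u^\top M\mathbf u)+\eta\operatorname{tr}M_A\le C/T.\tag{9}$$
Here $C$ is independent of $T$, because the limits $\alpha_t$ and $\psi_{j,t}$ are bounded independently of $T$.

### B.5 The tanh Network

For tanh we use two nearly antipodal probes. Their difference produces the top eigenvalue, and we steer their common preactivation.

**Dataset:** Keep the $\delta_j$. Add one more orthonormal vector $e_\circ$, and include its coordinate in (I). Now put
$$R=d^{3/8},\qquad\beta=m^{-1/2},\qquad y_*=\alpha_\infty\tanh s_\infty.$$
The probes are $R(e_*/T\pm e_\circ)$, both with label $\sqrt m\,y_*$. For $0\le j\le K$, add $N_j$ copies of $x_j$ with label $1$, where
$$x_j=\frac\beta{\delta_j}\Big(e_j+\frac{c_jT}{\delta_jR}e_*\Big),\qquad N_j=\Big\lceil\frac{2\nu_j\delta_j^2mR^2}{gT}\Big\rceil.$$
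Take $\eta=gn/(4R^2)$. Then $\ell_j:=gN_j/(2mR^2\delta_j^2)\to\nu_j/T$, while $N_0/n\to1$ and $m/n\to0$.

**Update rule:** Use the coordinates $v_j=w^\top e_j/\delta_j$, $z=(R/T)\,w^\top e_*$ and $\zeta=R\,w^\top e_\circ$. Put $h_j=v_j+c_jT^2z/d^{1/4}$. The scaled residuals are
$$r_j=1-\langle a\sigma_\beta(h_j)\rangle,\qquad r_*^\pm=y_*-\langle a\sigma(z\pm\zeta)\rangle,$$
and the entries of $D$ are $-r_j$ and $-\sqrt m\,r_*^\pm$. GD is exactly
$$\begin{aligned}
\Delta v_j&=\ell_jr_ja\sigma_\beta'(h_j),\\
\Delta a&=\sum_j\delta_j^2\ell_jr_j\sigma_\beta(h_j)+\frac g{2R^2}\sum_\pm r_*^\pm\sigma(z\pm\zeta),\\
\Delta z&=\sum_jc_j\Delta v_j+\frac{ga}{2T^2}\sum_\pm r_*^\pm\sigma'(z\pm\zeta),\\
\Delta\zeta&=\frac{ga}2\big[r_*^+\sigma'(z+\zeta)-r_*^-\sigma'(z-\zeta)\big].
\end{aligned}$$

**Finitely many steps.** Negating both $a_q$ and $w_q$ commutes with GD and preserves $F$, $M$ and $\|A\|$. So we may assume that all $a_q(0)=1$. By (I), all states $(a,v,z,\zeta)$ then tend uniformly to $(1,0,0,0)$ at time zero. Also, $\sigma_\beta$ tends to the identity in $C^1$ on bounded sets. By induction, at each fixed time all states tend uniformly to $(\alpha_t,(\psi_{j,t}),z_t,0)$, where $z_0=0$ and
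$$z_{t+1}=z_t+s_{t+1}-s_t+\frac g{T^2}\alpha_t\sigma'(z_t)\big(y_*-\alpha_t\sigma(z_t)\big).$$
Let $E_t=z_t-s_t$, and let $\mu_t$ be the mean of $\sigma'$ between $s_t$ and $z_t$. Then
$$E_{t+1}=\Big(1-\frac g{T^2}\alpha_t^2\sigma'(z_t)\mu_t\Big)E_t+\frac g{T^2}\alpha_t\sigma'(z_t)\big(y_*-\alpha_t\sigma(s_t)\big).$$
For large $T$ the multiplier lies in $(0,1)$. By Lemma B.2, the last term has size at most $CT^{-2}e^{-ct/T}$. Hence $|E_t|\le C/T$ for all $t$. For fixed $T$ the multiplier is then bounded away from $1$, so $E_t\to0$ geometrically. The limiting residuals are therefore summable.

**The entire trajectory.** Bound (II) holds for the whole state $(a,v,z,\zeta)$, by the same Gronwall argument. The proof of Lemma B.4 now applies with no irregular neurons, since all states are close to one point and the updates are smooth. We only need to check the limiting matrix.

Its rows for the $r_j$ are given by (8) without the signs, so it is block triangular. Its diagonal block for $(r_*^+,r_*^-)$ is
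$$\frac{g\alpha_\infty^2S(s_\infty)}2\begin{pmatrix}T^{-2}+1&T^{-2}-1\\T^{-2}-1&T^{-2}+1\end{pmatrix}.\tag{10}$$
The eigenvalues of this block are $g\alpha_\infty^2S(s_\infty)$ and $T^{-2}$ times that number. For large $T$ both lie in $(0,2)$, by (5) and Lemma B.2. So all states and residuals converge uniformly in $t$, and the residuals decay geometrically for large $d$.

At time $t$, the probe block of $\eta M$ converges to (10) with $(\alpha_t,z_t)$ in place of $(\alpha_\infty,s_\infty)$. The part of this block that comes from $M_A$ is $O(R^{-2})$. The remaining diagonal entries of $\eta M$ sum to
$$\sum_j\ell_j\big\langle\delta_j^2\sigma_\beta(h_j)^2+(1+o(1))\,a^2\sigma_\beta'(h_j)^2\big\rangle\le C/T.$$
Thus (9) holds for the unit vector $\mathbf u$ with entries $\pm1/\sqrt2$ on the two probes.

### B.6 Proof of Theorem 2

**Parts 1 and 4.** Put $\omega=\operatorname{tr}M-\mathbf u^\top M\mathbf u$. Since $M$ is positive semidefinite,
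$$\mathbf u^\top M\mathbf u\le\Lambda\le\mathbf u^\top M\mathbf u+\omega,$$
and the other eigenvalues sum to at most $\omega$. The top unit eigenvector $\mathbf v$ therefore satisfies
$$\Lambda(\mathbf v^\top\mathbf u)^2\ge\mathbf u^\top M\mathbf u-\omega\ge\Lambda-2\omega.$$
The quantity $g\alpha_t^2S(s_t)$ has a positive lower bound independent of $t$ and $T$. So (5), (9) and Lemma B.2 give the estimate for $\Lambda$ in part 1 and all of part 4, once $T$ is large.

In the matrix $\frac{2\eta}nXX^\top$, the probes contribute a matrix of norm $g$. The other points contribute a positive semidefinite matrix of trace $O(\sum_j\ell_j)=O(1/T)$. Hence $\eta\Lambda_{\rm lin}=(g+O(1/T))\langle a^2\rangle$, which completes part 1.

**Parts 2 and 3.** The bulk makes up a fraction $1-o(1)$ of the data, $m/n\to0$, and the scaled residuals are bounded. Consequently, as $d\to\infty$,
$$\|A(t)\|^2/m\to\alpha_t^2,\qquad\mathcal L(t)/\mathcal L(0)\to\bar r_{0,t}^{\,2},$$
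uniformly in $t$. Lemma B.2 gives part 2. These limits are strictly monotone for $t\ge1$, so the finitely many strict inequalities in part 3 hold for large $d$. The geometric decay of $\rho$ gives that of the loss.

**The Hessian for ReLU.** The Hessian is the Gauss–Newton matrix, whose top eigenvalue is $\Lambda$, plus a matrix with one block per neuron. The block of neuron $q$ only couples $a_q$ to $w_q$. Its norm, multiplied by $\eta$, is
$$\Big\|\frac{2\eta}{n\sqrt m}\sum_iD_i\sigma'(w_q^\top x_i)x_i\Big\|\le(1+o(1))\sum_{j,\pm}\delta_j\ell_j|r_j^\pm|+\frac{g|r_*|}R.$$
For large $d$ this is $O(1/T)$, uniformly in $q$ and $t$. So the top Hessian eigenvalue satisfies part 1 as well. ∎
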